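# On the Evaluation Cost of Nonlinear Minimax and $L_1$ Problems with Many Components

Claude

*Autonomous unpublished manuscript*

## Abstract

A trust region algorithm for minimizing $h(f(x))$ evaluates all $m$ components of $f$ on every iteration. It reduces the usual stationarity measure $\psi$ below $\epsilon$ with $O(m\epsilon^{-2})$ component evaluations. We ask how many of these evaluations are necessary when the components have bounded, Lipschitz continuous gradients, random choices are allowed, and the number of variables is unrestricted. For the $L_1$ problem, normalized as a mean, we give an algorithm that needs $O(\epsilon^{-3}\log^3(1/\epsilon))$ evaluations, however large $m$ is. For the minimax problem it needs $O(m\epsilon^{-3/2}+\epsilon^{-3})$, apart from logarithms. These bounds are proved optimal up to logarithms when $m\ge\epsilon^{-2}$ and $m\ge\epsilon^{-3/2}$ respectively. If stationarity is measured over a ball whose radius is of order $\epsilon$, the trust region bound is itself optimal for minimax problems, and for $L_1$ problems with $m$ between a multiple of $\log(1/\epsilon)$ and $\epsilon^{-2}$.

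**Key words:** Nonsmooth Optimization, Trust Region Algorithms, Evaluation Complexity, Variance Reduction.

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n}F(x)=h(f(x)),\tag{1.1}$$

where $f=(f_1,\dots,f_m)^T$, and $h$ is convex with $|h(y)-h(y')|\le\|y-y'\|_\infty$. The main examples are the minimax problem, $h(y)=\max_i y_i$, and the $L_1$ problem, $h(y)=m^{-1}\sum_i|y_i|$. The case $h=\|\cdot\|_\infty$ is a minimax problem with $2m$ components. Unmarked norms are Euclidean. We are given a point $x_0$ and constants $G,L,D$ such that

$$\|\nabla f_i(x)\|\le G,\qquad\|\nabla f_i(x)-\nabla f_i(x')\|\le L\|x-x'\|,\qquad F(x_0)-\inf F\le D\tag{1.2}$$

for all $i,x,x'$. An *evaluation* is the calculation of $f_i(x)$ and $\nabla f_i(x)$ for one $i$ and one $x$. No other work is counted.

Yuan (1983) analyses trust region algorithms for (1.1) by means of

$$\mathrm{Max}_\Delta(x)=h(f(x))-\min_{\|d\|\le\Delta}h(f(x)+\nabla^Tf(x)d),\qquad\psi(x)=\mathrm{Max}_1(x).\tag{1.3}$$

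We seek a point at which

$$\mathrm{Max}_\Delta(x)\le\epsilon\Delta.\tag{1.4}$$

If $h$ is linear, (1.4) is the condition $\|\nabla F(x)\|\le\epsilon$. In general, convexity shows that $\mathrm{Max}_\Delta/\Delta$ is nonincreasing in $\Delta$, so a smaller radius gives a stronger condition. We assume throughout that

$$\epsilon/L\le\Delta\le G/L,\qquad K:=D/(\epsilon\Delta)\ge1.\tag{1.5}$$

Suppose that each step minimizes the linearized function over a trust region of radius $\epsilon/L$. Until (1.4) holds, each step reduces $F$ by at least $\epsilon^2/(2L)$. Hence

$$m(1+2LD/\epsilon^2)\tag{1.6}$$

evaluations suffice. Cartis, Gould and Toint (2011) obtain this order with adaptive radii. In data fitting and discretized approximation, however, $m$ is large, and one would like to know whether every component is needed on every iteration.

For an average of smooth functions it is not. Variance reduction requires only $O(\min\{m+\sqrt m\,\epsilon^{-2},\epsilon^{-3}\})$ evaluations (Fang et al., 2018). For lower bounds see Arjevani et al. (2023) and Peng, Tang and Jia (2026).

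Less is known in the nonsmooth case. For sums such as the $L_1$ function, Drusvyatskiy and Paquette (2019) give a first order method whose cost is $m\epsilon^{-2}+\sqrt m\,\epsilon^{-3}$ apart from logarithms. Davis and Drusvyatskiy (2019) find a point close to one with a subgradient of length $\epsilon$ in $O(\epsilon^{-4})$ evaluations. Even for the weaker aim $\psi\le\epsilon$, we know of no bound better than $\epsilon^{-4}$ that is independent of $m$. Smoothing $h$ and then applying variance reduction gives that order again. Results on finite sums of smooth saddle functions, such as those of Wu et al. (2026), do not settle the question, because the constants of (1.1) in that form grow with $m$.

Cutkosky, Mehta and Orabona (2023) obtain the order $\Delta^{-1}\epsilon^{-3}$ for Goldstein stationarity, and Kornowski (2026) gives lower bounds for that criterion. It averages gradients over a ball of radius $\Delta$, so even for smooth $F$ it gives only $\|\nabla F\|\le\epsilon+L\Delta$.

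The following table shows the optimal orders that we prove, for $L=G=D=1$ and small $\epsilon$. A tilde hides powers of $\log(m/\epsilon)$, and $C$ is an absolute constant.

| Criterion | Minimax problem | $L_1$ problem |
|---|---|---|
| $\psi\le\epsilon$ | $\tilde\Theta(m\epsilon^{-3/2})$ if $m\ge\epsilon^{-3/2}$ | $\tilde\Theta(\epsilon^{-3})$ if $m\ge\epsilon^{-2}$ |
| (1.4), $\epsilon\le\Delta\le1$ | $\tilde\Theta(m\Delta^{-1/2}\epsilon^{-3/2})$ if $m\ge\Delta^{-1/2}\epsilon^{-3/2}$ | $\tilde\Theta(\Delta^{-1}\epsilon^{-3})$ if $m\ge\epsilon^{-2}$ |
| (1.4), $\Delta=\epsilon$ | $\Theta(m\epsilon^{-2})$ for all $m$ | $\Theta(m\epsilon^{-2})$ if $C\log(1/\epsilon)\le m\le\epsilon^{-2}$ |

Thus, when accuracy is measured by $\psi$, a large $L_1$ problem costs no more than a smooth one, apart from logarithms. At the smallest radius the saving of the factor $\sqrt m$ is impossible.

Section 2 describes the algorithm. Section 3 proves its convergence under two conditions, which are verified for the minimax problem in Section 4 and for the $L_1$ problem in Section 5. The lower bounds, which apply to all randomized algorithms, are proved in Section 6.

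## 2. The Algorithm

Let $h^*$ be the conjugate of $h$. Its domain $\Lambda$ lies in the unit ball of $\|\cdot\|_1$. Fenchel duality gives

$$\mathrm{Max}_\Delta(x)=\min_{\lambda\in\Lambda}\Big\{F(x)+h^*(\lambda)-\lambda^Tf(x)+\Delta\Big\|\sum_i\lambda_i\nabla f_i(x)\Big\|\Big\}.\tag{2.1}$$

We smooth $h$ as in Nesterov (2005), and we estimate gradients from nested reference points as in Zhou, Xu and Gu (2020). The difficulty is that the multipliers of the smoothed function can change quickly, which spoils the estimates. The new device is to *sharpen* the smoothed function around each reference point. When a reference point is discarded, the merit function falls by an amount that measures the change in the multipliers. This fall pays for the sampling error.

Let $\omega$ be a convex function that is continuous on the closure of $\Lambda$. We require it to be differentiable at every maximizer of $\lambda^Ty-h^*(\lambda)-\sigma\omega(\lambda)$, for $y\in\mathbb R^m$ and $\sigma>0$. At points $\lambda'\in\Lambda$ of differentiability we require

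$$V(\lambda,\lambda'):=\omega(\lambda)-\omega(\lambda')-\nabla\omega(\lambda')^T(\lambda-\lambda')\ge\tfrac12\|\lambda-\lambda'\|_1^2,\qquad\lambda\in\Lambda.\tag{2.2}$$

Let $J$ be the least integer with $2^J\ge64G^2/\epsilon^2$. Given a number $\Omega\ge2$, set

$$\alpha=\frac{2^{-J}}{32(J+2)},\qquad\mu=\frac{\epsilon\Delta}{3\Omega},\qquad\nu=\frac{\mu}{4(J+1)},\qquad\eta=\frac{\nu}{16G^2}.\tag{2.3}$$

Let $N$ be the least multiple of $2^J$ that is not less than $128D/(\eta\epsilon^2)$. From (1.5) and $2^J<128G^2/\epsilon^2$ we obtain

$$\eta L2^{J/2}\le\tfrac14,\qquad\eta N=O(D/\epsilon^2),\qquad N=O(\Omega JKG^2/\epsilon^2).\tag{2.4}$$

From here on, the constants in $O(\cdot)$ are absolute.

For $k\ge0$, write $[k]_j=2^j\lfloor k/2^j\rfloor$, and let $v(k)$ be the largest $j\le J$ such that $2^j$ divides $k$. For $k\ge1$ put $p(k)=k-2^{v(k)}$. Iteration $k$, for $k=0,\dots,N-1$, is as follows.

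*Step 1.* Define $\lambda_k$ to be the maximizer of

$$Q_k(\lambda)=\lambda^Tf(x_k)-h^*(\lambda)-\mu\omega(\lambda)+\nu\sum_{j=v(k)+1}^JV(\lambda,\hat\lambda_{[k]_j}),\tag{2.5}$$

and define $g_k=\sum_i\lambda_{k,i}\nabla f_i(x_k)$. Define also a reference vector $\hat\lambda_k\in\Lambda$, close to $\lambda_k$, at which $\omega$ is differentiable. These vectors are determined by $x_0,\dots,x_k$, but they are not calculated in full.

*Step 2.* If $v(k)=J$, let $s_k$ be the mean of $2^J$ estimates of $g_k$. Otherwise let $s_k$ be $s_{p(k)}$ plus the mean of $2^{v(k)}$ estimates of $g_k-g_{p(k)}$.

*Step 3.* Set $d_k=-\eta s_k$ and $x_{k+1}=x_k+d_k$.

The algorithm returns $x_k$ for an index $k$ drawn uniformly from $\{0,\dots,N-1\}$. It uses $N(1+J/2)$ estimates altogether. For the analysis we apply Step 1 to $k=N$ too.

The last term of (2.5) has the opposite sign to the proximal term of a multiplier method. Nevertheless $Q_k$ is strongly concave, because it differs from $-h^*-\sigma_k\omega$ by an affine function, where

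$$\sigma_k=\mu-(J-v(k))\nu=\tfrac34\mu+(v(k)+1)\nu.\tag{2.6}$$

With $\Phi_k=Q_k(\lambda_k)$, the optimality condition for $\lambda_k$ gives

$$Q_k(\lambda)\le\Phi_k-\sigma_kV(\lambda,\lambda_k),\qquad\lambda\in\Lambda.\tag{2.7}$$

## 3. Convergence Results

We say that Condition (A) holds if, for all $\lambda\in\Lambda$ and all $k$,

$$0\le\omega(\lambda)\le\Omega,\qquad V(\lambda,\hat\lambda_k)\le\min\{\Omega,\ V(\lambda,\lambda_k)+\alpha\}.\tag{3.1}$$

Write $V_k=V(\lambda_k,\hat\lambda_{p(k)})$. We say that Condition (B) holds if, given the earlier iterations, the estimates in Step 2 are independent and unbiased, and their mean squared lengths are at most $G^2$ when $v(k)=J$, and at most

$$32G^2(V_k+\alpha)+2L^2\|x_k-x_{p(k)}\|^2\tag{3.2}$$

otherwise.

**Lemma 3.1** *Under Condition (A), we have $\Phi_0-\Phi_N\le4D/3$ and*

$$\mathrm{Max}_\Delta(x_k)\le\Delta(\tfrac12\epsilon+\|g_k\|).\tag{3.3}$$

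**Proof** Substituting a subgradient of $h$ at $f(x_k)$ in (2.5) gives $\Phi_k\ge F(x_k)-\mu\Omega$. The sum in (2.5) is empty when $k=0$, so $\Phi_0\le F(x_0)$. As $\mu\Omega\le D/3$, the first assertion follows.

By (3.1) we also have $\Phi_k\le\lambda_k^Tf(x_k)-h^*(\lambda_k)+\mu\Omega/4$. Therefore

$$F(x_k)+h^*(\lambda_k)-\lambda_k^Tf(x_k)\le\tfrac54\mu\Omega\le\tfrac12\epsilon\Delta,$$

and (2.1) gives (3.3). $\square$

The next lemma is the main step. It charges to $\Phi$ the change in the multipliers over a whole interval of iterations.

**Lemma 3.2** *Under Condition (A),*

$$\Phi_{k+1}+\nu V_{k+1}\le\Phi_k+g_k^Td_k+\Big(\frac L2+\frac{2G^2}{3\mu}\Big)\|d_k\|^2+\frac{\mu\alpha}4.\tag{3.4}$$

**Proof** Put $\lambda=\lambda_{k+1}$ and $y=f(x_{k+1})-f(x_k)$. We have $[k+1]_j=[k]_j$ for $v(k+1)<j\le J$, and $[k]_j=k$ for $j\le v(k)$. Hence

$$\Phi_{k+1}+\nu\sum_{j=0}^{v(k+1)}V(\lambda,\hat\lambda_{[k]_j})=Q_k(\lambda)+\lambda^Ty+\nu(v(k)+1)V(\lambda,\hat\lambda_k).\tag{3.5}$$

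The terms of the sum are nonnegative, and the last one is $V_{k+1}$. By (2.6), (2.7) and (3.1), the right hand side is at most

$$\Phi_k+\lambda_k^Ty+\big[(\lambda-\lambda_k)^Ty-\tfrac34\mu V(\lambda,\lambda_k)\big]+\tfrac14\mu\alpha.$$

By (2.2), the square bracket is at most $2\|y\|_\infty^2/(3\mu)$. Finally, (1.2) and $\|\lambda_k\|_1\le1$ give $\|y\|_\infty\le G\|d_k\|$ and $\lambda_k^Ty\le g_k^Td_k+\frac12L\|d_k\|^2$. $\square$

**Lemma 3.3** *Under Conditions (A) and (B),*

$$\mathbb E\sum_{k=0}^{N-1}\|s_k-g_k\|^2\le NG^2(2^{-J}+32\alpha)+32G^2\,\mathbb E\sum_{k=1}^NV_k+\frac18\,\mathbb E\sum_{k=0}^{N-1}\|s_k\|^2.\tag{3.6}$$

**Proof** All second moments are finite, by induction on $k$. Let $\delta_l$ be the error in the mean that is formed on iteration $l$. These errors are martingale differences, so they are uncorrelated.

By Step 2, $s_k-g_k$ is the sum of $\delta_l$ over the distinct numbers $l$ among $[k]_0,\dots,[k]_J$. A given $l$ occurs only if $l\le k<l+2^{v(l)}$. Thus the left hand side of (3.6) is at most $\sum_{l<N}2^{v(l)}\mathbb E\|\delta_l\|^2$. Since $\delta_l$ is the error of a mean of $2^{v(l)}$ estimates, each term is at most the expected value of the bound in Condition (B).

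There are $N2^{-J}$ indices with $v(l)=J$. For each $j<J$, the intervals $[p(l),l)$ with $v(l)=j$ are disjoint and have length $2^j$. The Cauchy–Schwarz inequality therefore gives

$$\sum_{l<N,\ v(l)<J}\|x_l-x_{p(l)}\|^2\le\sum_{j<J}2^j\eta^2\sum_{k<N}\|s_k\|^2\le2^J\eta^2\sum_{k<N}\|s_k\|^2.$$

As $2L^2\eta^22^J\le1/8$ by (2.4), the lemma follows. $\square$

**Theorem 3.4** *Under Conditions (A) and (B), the returned point satisfies (1.4) with probability at least $3/4$. Moreover*

$$\mathbb E\sum_{k=0}^{N-1}\|d_k\|=O(D/\epsilon).\tag{3.7}$$

**Proof** In (3.4) we substitute

$$g_k^Td_k=\tfrac12\eta(\|s_k-g_k\|^2-\|g_k\|^2-\|s_k\|^2).$$

We multiply by $2/\eta$, sum over $k$, and take expectations. Because $2\nu/\eta=32G^2$, the terms $V_k$ cancel those of (3.6). Also

$$\eta L+4\eta G^2/(3\mu)+\tfrac18\le\tfrac12,\qquad\mu/(2\eta)=32(J+1)G^2.$$

Using Lemma 3.1, we find

$$\frac1N\,\mathbb E\sum_{k<N}\big(\|g_k\|^2+\tfrac12\|s_k\|^2\big)\le\frac{8D}{3\eta N}+G^2\big(2^{-J}+32(J+2)\alpha\big)\le\frac{\epsilon^2}{16}.\tag{3.8}$$

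By Markov's inequality, the returned index has $\|g_k\|\le\epsilon/2$ with probability at least $3/4$, and then (3.3) gives (1.4). By (3.8) and the Cauchy–Schwarz inequality, the expected sum of the step lengths is at most $\eta N\epsilon$. Now (2.4) gives (3.7). $\square$

## 4. Minimax Problem

Let $h(y)=\max_iy_i$. Then $\Lambda$ is the unit simplex, and $h^*=0$ on $\Lambda$. We take

$$\omega(\lambda)=\sum_i\lambda_i\log(m\lambda_i),\qquad\Omega=\log(2e^4m/\alpha).\tag{4.1}$$

Now $V$ is the relative entropy and (2.2) is Pinsker's inequality. We also use the standard bound $\|\sqrt\lambda-\sqrt{\lambda'}\|^2\le V(\lambda,\lambda')$, where roots are taken componentwise.

As in Carmon et al. (2024), a linear approximation guides the sampling. We keep the linearization of $f$ at a point $\bar x$, which is initially $x_0$. Whenever $\|x_k-\bar x\|>(2\mu/L)^{1/2}$, we set $\bar x=x_k$ and evaluate all the components. The value $\tilde f_k$ of the linearization at $x_k$ therefore satisfies $\|\tilde f_k-f(x_k)\|_\infty\le\mu$.

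Define vectors recursively by

$$u_k=\sigma_k^{-1}\Big(f(x_k)-\nu\sum_{j=v(k)+1}^Jw_{[k]_j}\Big),\qquad w_{k,i}=\log(e^{u_{k,i}}+t_k).\tag{4.2}$$

Define $\tilde u_k$ and $\tilde w_k$ by the same recursion, with $\tilde f_k$ in place of $f(x_k)$. In both recursions,

$$t_k=e^{-2}\alpha m^{-1}\sum_ie^{\tilde u_{k,i}}.$$

Let $\hat\lambda_k$ be the probability vector proportional to $(e^{w_{k,i}})_i$. Then the maximizer $\lambda_k$ of (2.5) is proportional to $(e^{u_{k,i}})_i$.

**Lemma 4.1** *Condition (A) holds. An index with distribution $\lambda_k$ can be drawn, on iteration $k$ or later, with $O(J)$ expected evaluations.*

**Proof** By induction, $\|u_k-\tilde u_k\|_\infty\le2$ and $\|w_k-\tilde w_k\|_\infty\le2$. Indeed, the first difference is at most $(\mu+\mu/2)/(3\mu/4)=2$, and the map $u\mapsto\log(e^u+t_k)$ is nonexpansive.

It follows that

$$\hat\lambda_{k,i}=(\lambda_{k,i}+\alpha'/m)/(1+\alpha')\quad\text{for some }\alpha'\in[e^{-4}\alpha,\alpha].$$

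Thus $\hat\lambda_{k,i}\ge\lambda_{k,i}/(1+\alpha)$ and $\hat\lambda_{k,i}\ge e^{-\Omega}$. Together with $0\le\omega\le\log m$, this proves (3.1).

The vectors $\tilde u_k$ and the numbers $t_k$ need no further evaluations. One entry $u_{k,i}$ needs only the values of $f_i$ at the points $x_{[k]_j}$, $0\le j\le J$. Propose $i$ with probability proportional to $e^{\tilde u_{k,i}}$, accept it with probability $e^{u_{k,i}-\tilde u_{k,i}-2}\in[e^{-4},1]$, and repeat until acceptance. The accepted index has distribution $\lambda_k$. $\square$

The normalizing factor of $\lambda_k$ is unknown, but the following estimate does not need it.

**Lemma 4.2** *Condition (B) can be satisfied with $O(J)$ expected evaluations for each estimate.*

**Proof** If $v(k)=J$, draw $i$ from $\lambda_k$ and use $\nabla f_i(x_k)$.

Otherwise put $p=p(k)$, and draw $i$ from $\lambda_k$ and $l$ from $\lambda_p$ independently. With $A_{il}=\lambda_{k,i}\lambda_{p,l}$, let

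$$r_{il}=\frac{A_{il}-A_{li}}{A_{il}+A_{li}}=\tanh\tfrac12(u_{k,i}+u_{p,l}-u_{k,l}-u_{p,i}).$$

We use the estimate

$$[\nabla f_l(x_k)-\nabla f_l(x_p)]+r_{il}[\nabla f_i(x_k)-\nabla f_l(x_k)].\tag{4.3}$$

The second term is symmetric in $i$ and $l$, so its expectation is

$$\tfrac12\sum_{i,l}(A_{il}-A_{li})[\nabla f_i(x_k)-\nabla f_l(x_k)]=\sum_i(\lambda_{k,i}-\lambda_{p,i})\nabla f_i(x_k).$$

Hence (4.3) has expectation $g_k-g_p$. Further,

$$\begin{aligned}\mathbb E\,r_{il}^2&=\frac12\sum_{i,l}\frac{(A_{il}-A_{li})^2}{A_{il}+A_{li}}\le\sum_{i,l}\big(\sqrt{A_{il}}-\sqrt{A_{li}}\big)^2\\&=2-2\Big(\sum_i\sqrt{\lambda_{k,i}\lambda_{p,i}}\Big)^2\le2\|\sqrt{\lambda_k}-\sqrt{\lambda_p}\|^2\\&\le4V(\lambda_k,\hat\lambda_p)+4V(\lambda_p,\hat\lambda_p)\le4(V_k+\alpha).\end{aligned}$$

The squared length of (4.3) is at most $2L^2\|x_k-x_p\|^2+8G^2r_{il}^2$, which gives (3.2). $\square$

**Theorem 4.3** *For a minimax problem satisfying (1.2) and (1.5), the algorithm achieves (1.4) with probability at least $3/4$. Its expected number of evaluations is*

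$$O\big(K\big[m(\Omega L\Delta/\epsilon)^{1/2}+\Omega J^3G^2/\epsilon^2\big]\big),\tag{4.4}$$

*where $J=O(\log(2G/\epsilon))$ and $\Omega=O(\log(2mG/\epsilon))$.*

**Proof** Theorem 3.4 applies. By (3.7), the expected number of linearizations is $1+O((D/\epsilon)(L/\mu)^{1/2})$. In view of (1.5), this gives the first term. The estimates need $O(NJ^2)$ expected evaluations, which gives the second. $\square$

## 5. $L_1$ Problem

In this section we allow

$$h(y)=m^{-1}\sum_ih_i(y_i),\tag{5.1}$$

where each $h_i$ is convex with Lipschitz constant one. Besides the absolute value, this includes the hinge and quantile losses. The set $\Lambda$ lies in $[-1/m,1/m]^m$. We take

$$\omega(\lambda)=\tfrac12m\|\lambda\|^2,\qquad\Omega=2,\qquad\hat\lambda_k=\lambda_k.\tag{5.2}$$

**Lemma 5.1** *Conditions (A) and (B) can be satisfied with at most $J+1$ evaluations for each estimate.*

**Proof** We have $V(\lambda,\lambda')=\frac12m\|\lambda-\lambda'\|^2\le2$, so (2.2) and (3.1) hold.

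The maximization of (2.5) separates. Hence $w_{k,i}=m\lambda_{k,i}$ is determined by the values of the single function $f_i$ at the points $x_{[k]_j}$. For example, if $h_i=|\cdot|$, then $w_{k,i}$ is the point of $[-1,1]$ nearest to

$$\sigma_k^{-1}\Big(f_i(x_k)-\nu\sum_{j=v(k)+1}^Jw_{[k]_j,i}\Big).$$

Draw $i$ uniformly. If $v(k)=J$, use the estimate $w_{k,i}\nabla f_i(x_k)$. Otherwise put $p=p(k)=[k]_{v(k)+1}$ and use

$$w_{k,i}\nabla f_i(x_k)-w_{p,i}\nabla f_i(x_p).$$

Both estimates are unbiased, and the first has length at most $G$. The mean squared length of the second is at most

$$2G^2m^{-1}\sum_i(w_{k,i}-w_{p,i})^2+2L^2\|x_k-x_p\|^2=4G^2V_k+2L^2\|x_k-x_p\|^2.\qquad\square$$

**Theorem 5.2** *If $h$ has the form (5.1), and (1.2) and (1.5) hold, then the algorithm achieves (1.4) with probability at least $3/4$. For all $m$ and $n$, its number of evaluations is*

$$O\Big(\frac{G^2D}{\Delta\epsilon^3}\log^3\frac{2G}{\epsilon}\Big).\tag{5.3}$$

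**Proof** Apply Theorem 3.4 and Lemma 5.1. There are $O(NJ^2)$ evaluations, and (2.4) bounds $N$. $\square$

The result also has a backward error interpretation. The optimality condition for $w_{k,i}$ shows that it is a subgradient of $h_i$ at a point within $\mu=\epsilon\Delta/6$ of $f_i(x_k)$. Thus, with probability at least $3/4$, adding constants of at most this size to the $f_i$ gives a problem that has a subgradient of length at most $\epsilon/2$ at the returned point.

## 6. Lower Bounds

We call an algorithm *successful* if, on every problem of the class considered, it returns with probability at least $1/2$ a point within distance $\epsilon/L$ of some point satisfying (1.4). A point with a subgradient of length at most $\epsilon$ satisfies (1.4). The definition therefore also covers the criterion of Davis and Drusvyatskiy (2019), up to a constant factor in $\epsilon$. The algorithm of Section 4 is successful even if it is stopped at four times the bound on its expected cost.

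**Theorem 6.1** *There are absolute constants $c,C>0$ with the following property. Suppose that (1.5) holds, $K\ge C$, $LD\le G^2$, and $n$ is sufficiently large in terms of the other parameters. Then, in the worst case over problems satisfying (1.2), every successful randomized algorithm makes*

*(i) at least $cKm(L\Delta/\epsilon)^{1/2}$ evaluations for the minimax problem;*

*(ii) at least $cK\min\{m,G^2/\epsilon^2\}$ evaluations for the $L_1$ problem, provided that $\min\{m,G^2/\epsilon^2\}\ge C\log K$.*

We use a chain of hidden random directions, following Woodworth and Srebro (2016) and Carmon et al. (2020). Placing each link of a chain in a random component of a maximum is an idea of Carmon et al. (2021) for convex problems. Here the links must also withstand the approximate multipliers that (2.1) allows. In the $L_1$ case no single component has enough weight to carry a link, so each link is spread over many components.

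Fix a nondecreasing $C^\infty$ function $\theta$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has $\theta'>0$ on $(0,1)$. Put

$$a(s)=\theta(2s-1),\qquad\beta(s)=\theta(\tfrac12(1+s)),\qquad\phi(s)=\int_0^s\theta(4|r|-1)\theta(3-r)\,dr.$$

For $z\in\mathbb R^T$, with the convention $z_0=3$, define

$$P(z)=-\sum_{t=1}^T\phi(z_t)-\sum_{t=1}^{T-1}a(z_{t+1})\beta(z_t).\tag{6.1}$$

Then $P(0)=0$ and $P\ge-4T$. The partial derivatives are bounded and nonpositive, and the Hessian is tridiagonal with bounded entries. With $c_1=\min\{1,\min_{|s|\le1/2}\beta'(s)\}$, we have

$$-\partial_tP<1\ \Longrightarrow\ |z_t|<\tfrac12\ \text{ or }\ z_t>2,\tag{6.2}$$

$$-\partial_tP<c_1\ \text{ and }\ z_{t+1}>2\ \Longrightarrow\ z_t>2.\tag{6.3}$$

Let $\gamma<1/2$ be a sufficiently small positive absolute constant. Let $R$ be large in terms of $\gamma$ and the parameters of the examples below. Let $U$ be a uniformly random $n\times T$ matrix with orthonormal columns $U_1,\dots,U_T$. Define

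$$\rho(s)=\int_0^s\theta(3-r/R)\,dr,\qquad\pi(x)=\rho(\|x\|)\frac{x}{\|x\|},\qquad\zeta(x)=\int_0^{\|x\|}\theta(r/R-1)\,dr,$$

with $\pi(0)=0$, and put $z=z(x)=U^T\pi(x)$. The map $\pi$ is nonexpansive, is the identity for $\|x\|\le2R$, and satisfies $\|\pi\|\le3R$. We have $\|\nabla\zeta\|\le1$, and the second derivatives of $\pi$ and $\zeta$ are $O(1/R)$.

**Lemma 6.2** *Suppose that $w\in\mathbb R^T$ satisfies $|w_t|\le\gamma R/(3T)$, that $w_t=0$ when $z_t\ge3$, and that $w_t\le0$ when $z_t\le0$. If $\|\nabla\zeta(x)+\pi'(x)Uw\|\le\gamma$, then $\|w\|\le3\gamma$.*

**Proof** The assertion is immediate if $\|x\|\le R$. Otherwise $\rho(\|x\|)\ge R$, and the hypotheses give $w^Tz\ge-\gamma R$. The radial component of $\nabla\zeta+\pi'Uw$ is therefore

$$\|\nabla\zeta(x)\|+\frac{\rho'(\|x\|)}{\rho(\|x\|)}w^Tz\ge\|\nabla\zeta(x)\|-\gamma.$$

Thus $\|\nabla\zeta(x)\|\le2\gamma<1$. This implies $\|x\|<2R$, so $\pi'(x)=I$ and $\|w\|=\|Uw\|\le3\gamma$. $\square$

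We shall compare a run of an algorithm with a *simulated run*, which has a nondecreasing counter $\tau$, initially zero. In a simulated run, the replies and the decisions to increase the counter depend on $U$ only through $U_1,\dots,U_\tau$, for the current $\tau$. The algorithm is continued arbitrarily if the replies become inconsistent.

**Lemma 6.3** *Fix the number of evaluations and let $n$ be sufficiently large. With probability at least $0.95$, every point that is submitted or returned in a simulated run satisfies*

$$|z_t(x)|<\tfrac14\quad\text{for all }t>\tau,\tag{6.4}$$

*where $\tau$ is the value of the counter when the point is chosen.*

**Proof** Condition on the history and on $U_1,\dots,U_\tau$. Each later column is uniform on the unit sphere of their orthogonal complement, so $\mathbb Ez_t^2\le9R^2/(n-T)$. Apply Chebyshev's inequality, and sum over the points and over $t$. $\square$

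For the minimax example, let $B\ge1$, and let $i_0,\dots,i_{T-1}$ be independent and uniform in $\{1,\dots,m\}$. Define

$$b_t=\theta\big(a(z_t)-\tfrac12(1+z_{t+1})\big),\qquad S_i=\sum_{t:\,i_t=i}b_t,\qquad f_i=\zeta+P+\frac{BS_i}{1+S_i}.\tag{6.5}$$

As $\theta\ge0$, we have $(\theta')^2\le2\theta\sup|\theta''|$. Hence $\|\nabla_zS_i\|^2=O(S_i)$, and $S_i/(1+S_i)$ has a bounded gradient and Hessian. Thus each $f_i$ has gradient $O(\sqrt T+B)$ and Hessian $O(B)$. Also $F(0)-\inf F\le4T+B$.

**Lemma 6.4** *For the minimax problem (6.5), $\mathrm{Max}_B(x)>\gamma B$ whenever $z_T\le1/2$. An algorithm that makes at most $mT/16$ evaluations returns a point with $z_T<1/4$ with probability greater than $1/2$.*

**Proof** Suppose that $z_T\le1/2$ and $\mathrm{Max}_B(x)\le\gamma B$, and let $\lambda$ attain the minimum in (2.1). The gradient in $z$ of $\sum_i\lambda_i(f_i-\zeta)$ has components

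$$w_s=\partial_sP-\tfrac12W_{s-1}+a'(z_s)W_s,\tag{6.6}$$

where $W_T=0$ and, for $s<T$,

$$W_s=B\lambda_{i_s}(1+S_{i_s})^{-2}\,\theta'\big(a(z_s)-\tfrac12(1+z_{s+1})\big)\ge0.$$

Lemma 6.2 applies, so $\|w\|\le3\gamma$.

Let $t<T$ be the last index with $z_t>1/2$. For $s>t$ we have $a'(z_s)=0$, so (6.6) and (6.2) give $|z_s|<1/2$ and $W_{s-1}\le6\gamma$. If $t\ge1$, it follows that $-\partial_tP\le3\gamma+6\gamma\sup a'<1$. Thus $z_t>2$.

Whenever $s\ge1$ and $z_{s+1}>2$, we have $W_s=0$, and then (6.6) and (6.3) give $z_s>2$. Therefore $z_s>2$ for all $s\le t$. Consequently $b_s=0$ for $s\ne t$, while the argument of $\theta$ in $b_t$ lies in $(1/4,3/4)$.

Now (2.1) gives $(1-\lambda_{i_t})b_t/(1+b_t)\le\gamma$, so $\lambda_{i_t}\ge1/2$. Hence $W_t\ge\frac18\min_{[1/4,3/4]}\theta'>6\gamma$, which is a contradiction.

For the second assertion we use a simulated run. When component $i$ is requested, first increase the counter by one if $\tau<T$ and $i=i_\tau$. Then reply from (6.5), replacing $z_t$ by zero for $t>\tau$ and omitting $b_t$ for $t\ge\tau$. Under (6.4), this function agrees with $f_i$ near the submitted point. The two runs therefore coincide on the event of Lemma 6.3.

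In the simulated run, the replies do not involve $i_\tau$ until that index is requested. So each stage has probability at most $1/4$ of ending within $m/4$ evaluations. If the counter reaches $T$ within $mT/16$ evaluations, then at least $3T/4$ stages end this quickly. By Markov's inequality this has probability at most $1/3$. Thus the returned point has $z_T<1/4$ with probability at least $0.95-1/3$. $\square$

For the $L_1$ example, let $q\le m/2$ be even, and add variables $y\in\mathbb R^q$. Let $\xi_0,\dots,\xi_{T-1}$ be independent and uniform in $\{-1,1\}^q$. Define

$$\chi_t(y)=\frac1q\sum_{j=1}^q\theta(2\sqrt q\,\xi_{t,j}y_j),\qquad\kappa_t(y)=\theta(16\chi_t(y)-14).$$

The gradients and Hessians of the $\kappa_t$ are bounded by absolute constants. Choose absolute constants $c_2\ge12(1+\sup\|\nabla\kappa_t\|)$ and $c_3\ge1+(1+2c_2)\sup a'$. Put

$$\begin{aligned}r_0&=r^*+\zeta+c_3P+\sum_{t=0}^{T-1}a(z_t)(1-\beta(z_{t+1}))\kappa_t(y),\\r_j&=\sqrt q\,y_j-\sum_{t=0}^{T-1}a(z_t)(1-a(z_{t+1}))\xi_{t,j},\qquad1\le j\le q,\\F&=r_0+\frac{c_2}q\sum_{j=1}^q|r_j|.\end{aligned}\tag{6.7}$$

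The constant $r^*$ is so large that $r_0$, and its linearizations on balls of radius one, are positive.

This is an $L_1$ problem with $m$ components. Indeed, repeat each $r_j$, $j\ge1$, exactly $\lfloor m/(2q)\rfloor$ times, and fill the remaining places with $r_0$. Multiplying the copies by positive factors of at most $4c_2$ gives the weights in (6.7).

Call the signs *separated* if any two of the vectors $\xi_t$ differ in at least $q/4$ places. In that case $\chi_s+\chi_t\le7/4$ for $s\ne t$, so at any $y$ at most one $\kappa_t$ has a nonzero value or derivative. The components then have gradients $O(\sqrt T+\sqrt q)$ and Hessians $O(1)$, and $F(0)-\inf F=O(T)$.

**Lemma 6.5** *For the $L_1$ problem (6.7), $\mathrm{Max}_1(x,y)>\gamma$ whenever $z_T\le1/2$. Suppose that $q$ is at least a sufficiently large multiple of $\log(2T)$, and that an algorithm makes fewer than $qT/2$ evaluations. Then, with probability at least $0.85$, the signs are separated and the returned point has $z_T<1/4$.*

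**Proof** Suppose that $z_T\le1/2$ and $\mathrm{Max}_1\le\gamma$. By duality there is $\lambda\in[-1,1]^q$ such that

$$\frac{c_2}q\sum_j(|r_j|-\lambda_jr_j)+\Big\|\nabla r_0+\frac{c_2}q\sum_j\lambda_j\nabla r_j\Big\|\le\gamma.\tag{6.8}$$

When $\zeta$ is omitted, the gradient in $z$ of this combination of the $r_j$ has components

$$w_s=c_3\partial_sP-a(z_{s-1})\beta'(z_s)\kappa_{s-1}+a'(z_s)X_s,\qquad|X_s|\le1+2c_2.\tag{6.9}$$

Lemma 6.2 gives $\|w\|\le3\gamma$. By the choice of $c_3$ and (6.2), each $z_s$ satisfies $|z_s|<1/2$ or $z_s>2$. Thus $a'(z_s)=0$. By (6.3) there is $t<T$ such that $z_s>2$ for $s\le t$ and $|z_s|<1/2$ for $s>t$.

It follows that $r_j=\sqrt q\,y_j-\xi_{t,j}$, and that the $y$ part of the gradient in (6.8) is

$$(1-\beta(z_{t+1}))\nabla\kappa_t+c_2q^{-1/2}\lambda.$$

The choice of $c_2$ gives $\|\lambda\|^2\le q/144$, so fewer than $q/32$ indices have $|\lambda_j|>1/2$. Among the other indices, the first term of (6.8) allows at most $4\gamma q/c_2\le q/32$ with $|r_j|>1/2$. For every remaining index $\sqrt q\,\xi_{t,j}y_j\ge1/2$. Hence $\chi_t\ge15/16$ and $\kappa_t=1$. Now (6.9) gives $w_{t+1}\le-c_1<-3\gamma$, a contradiction.

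In the simulated run we increase the counter after every $q/2$ evaluations, so it stays below $T$. We reply from (6.7), replacing $z_t$ by zero for $t>\tau$ and omitting $\kappa_t$ for $t\ge\tau$. The reply is correct if (6.4) holds and $\chi_\tau(y)<7/8$.

When a point is submitted, the replies so far involve at most $q/2$ entries of $\xi_\tau$. The other entries are independent random signs, so the expected number of them with $\xi_{\tau,j}y_j\le0$ is at least $q/4$. If $\chi_\tau(y)\ge7/8$, this number is at most $q/8$. By Hoeffding's inequality this has probability at most $e^{-q/32}$.

Similarly, the signs fail to be separated with probability at most $T^2e^{-q/8}$. Our assumption on $q$ makes $qTe^{-q/32}+T^2e^{-q/8}\le0.1$, and Lemma 6.3 completes the proof. $\square$

**Proof of Theorem 6.1** For (i) use (6.5) with $B=(L\Delta/\epsilon)^{1/2}$, and put $q=0$. For (ii) use (6.7) conditioned on separated signs, and put $B=1$. In both cases $1\le B^2\le L\Delta/\epsilon$. For an absolute constant $c_4$, the Hessians are bounded by $c_4B$, the gradients by $c_4(\sqrt T+B+\sqrt q)$, and $F(0)-\inf F$ by $c_4(T+B)$.

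Let $c_5=\max\{4,c_4/\gamma\}$ and $\ell=c_5\Delta/B$. Replace each component $f_i(\cdot)$ by $(\epsilon\ell/\gamma)f_i(\cdot/\ell)$, and start at the origin. For a small absolute constant $c_6$, take $T=\lfloor c_6BK\rfloor$. In case (ii), let $q$ be the largest even integer not exceeding $\min\{m/2,c_6G^2/\epsilon^2\}$.

The scaled Hessians are at most $B^2\epsilon/\Delta\le L$. The scaled value of $F(0)-\inf F$ is at most $(c_4c_5/\gamma)(c_6+1/K)D$. Moreover $B^2K\le LD/\epsilon^2\le G^2/\epsilon^2$, so the scaled gradients are at most $(c_4/\gamma)(2\sqrt{c_6}+K^{-1/2})G$. Thus (1.2) holds when $c_6$ is small and $C$ is large. For large $C$ we also have $T\ge c_6BK/2$, and in case (ii) $q$ meets the requirement of Lemma 6.5.

By Lemmas 6.4 and 6.5, the scaled problem has $\mathrm{Max}_{B\ell}>\epsilon B\ell$ wherever $z_T\le1/2$. Since $B\ell\ge\Delta$, condition (1.4) fails at these points. They include all points within distance $\ell/4\ge\epsilon/L$ of a point with $z_T<1/4$.

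An algorithm that makes fewer than $mT/16$ evaluations in case (i), or fewer than $qT/2$ in case (ii), therefore fails on the random problem with probability greater than $1/2$. Hence it does so on some fixed problem. $\square$

## 7. Discussion

Theorems 4.3, 5.2 and 6.1, together with (1.6), give the table in Section 1. Trust region algorithms treat minimax and $L_1$ problems alike, but the necessary costs are different. A large $L_1$ problem can be solved without looking at most of its components. A minimax problem requires, in the worst case, a number of evaluations per component of order at least $\epsilon^{-3/2}$, even for the measure $\psi$. The radius in (1.3), which is irrelevant when $h$ is linear, changes the optimal cost of both problems by a power of $\epsilon$.

Some questions remain. For the measure $\psi$ we have not determined the optimal cost when $m$ lies below the thresholds in the table, and we do not know whether the logarithms can be removed. The lower bounds require many variables, so faster methods may exist when $n$ is small. The algorithm uses the constants in (1.2). Finally, its minimax version saves evaluations rather than arithmetic, because it uses the whole stored linearization on every iteration.

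## References

[1] Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Srebro, N. and Woodworth, B. (2023) "Lower bounds for non-convex stochastic optimization", *Math. Programming* 199.

[2] Carmon, Y., Duchi, J.C., Hinder, O. and Sidford, A. (2020) "Lower bounds for finding stationary points I", *Math. Programming* 184.

[3] Carmon, Y., Jambulapati, A., Jin, Y. and Sidford, A. (2021) "Thinking inside the ball: near-optimal minimization of the maximal loss", in: *Proc. COLT*.

[4] Carmon, Y., Jambulapati, A., Jin, Y. and Sidford, A. (2024) "A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions", in: *Proc. SODA*.

[5] Cartis, C., Gould, N.I.M. and Toint, Ph.L. (2011) "On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming", *SIAM J. Optim.* 21.

[6] Cutkosky, A., Mehta, H. and Orabona, F. (2023) "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion", in: *Proc. ICML*.

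[7] Davis, D. and Drusvyatskiy, D. (2019) "Stochastic model-based minimization of weakly convex functions", *SIAM J. Optim.* 29.

[8] Drusvyatskiy, D. and Paquette, C. (2019) "Efficiency of minimizing compositions of convex functions and smooth maps", *Math. Programming* 178.

[9] Fang, C., Li, C.J., Lin, Z. and Zhang, T. (2018) "SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator", in: *Proc. NeurIPS*.

[10] Kornowski, G. (2026) "The complexity of finding stationary points in nonsmooth nonconvex optimization", arXiv:2609.17780.

[11] Nesterov, Yu. (2005) "Smooth minimization of non-smooth functions", *Math. Programming* 103.

[12] Peng, Y., Tang, Z. and Jia, W. (2026) "Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness", arXiv:2609.00045.

[13] Woodworth, B. and Srebro, N. (2016) "Tight complexity bounds for optimizing composite objectives", in: *Proc. NeurIPS*.

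[14] Wu, W., Zhang, H., Chen, Q., Zhang, C., Zheng, C., Fang, C., Li, H. and Lin, Z. (2026) "Matching randomized bounds for finite-sum nonconvex-concave optimization", arXiv:2610.16991.

[15] Yuan, Y. (1983) "Some properties of trust region algorithms for nonsmooth optimization", Report DAMTP 1983/NA4, University of Cambridge.

[16] Zhou, D., Xu, P. and Gu, Q. (2020) "Stochastic nested variance reduction for nonconvex optimization", *J. Machine Learning Research* 21.
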